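\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\X}{\mathbb{X}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wn}{\overline{w}_{\{\alpha_n\}}}
\newcommand{\Bn}{\ensuremath{\underline{\mathrm{B}}_{\{\alpha_n\}}}}

\begin{document}

\title[A Direct Proof of the Average-Cost Optimality Inequality]
{Average-Cost MDPs with Weakly Continuous Transitions:
A Direct Proof of the Optimality Inequality of
Feinberg, Kasyanov, and Paliichuk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note concerns Markov decision processes with Borel state and action
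sets, bounded below $\K$-inf-compact costs, and weakly continuous transition
probabilities. Feinberg, Kasyanov, and Paliichuk proved that a deterministic
policy satisfies an average-cost optimality inequality, and is optimal, if the
optimal average cost is finite at some state and the discounted relative values
have finite pointwise lower limits along one sequence of discount factors
increasing to~$1$. We give a short proof of this theorem from the definitions.
It does not use the discounted optimality equation or any regularity of
discounted value functions.
\end{abstract}

\maketitle

\section{Introduction}

This note gives a short proof of the main theorem of Feinberg, Kasyanov, and
Paliichuk \cite[Theorem~3.2]{FKP} on deterministic average-cost optimal
policies for Markov decision processes (MDPs). The theorem appears below as
Theorem~\ref{thm:W}, with the same assumptions and all of its conclusions.

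For finite MDPs, optimal policies for average costs can be obtained by letting
the discount factor tend to~$1$; see Blackwell~\cite{Bl}. Under suitable bounds
on relative values, Sennott~\cite{Se} used this method for countable state sets.
The outcome is an optimality inequality, which may be strict~\cite{CC}.
Sch\"al~\cite{Sch} treated general state sets and compact action sets.
Noncompact action sets were studied by Hern\'andez-Lerma~\cite{HL} and Feinberg
and Kasyanov~\cite{FK} for setwise continuous transitions, and by Feinberg,
Kasyanov, and Zadoianchuk~\cite{FKZ} for weakly continuous ones. In~\cite{FKP}
the bound on relative values is imposed along a single sequence of discount
factors.

The proof in \cite{FKP} follows \cite{FKZ} and rests on four results:
\begin{itemize}
\item[(a)] the optimality equation and the lower semi-continuity of value
functions for discounted MDPs;
\item[(b)] a version of Berge's theorem for noncompact action sets;
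\item[(c)] Fatou's lemma for weakly converging measures;
\item[(d)] the Arsenin--Kunugui selection theorem.
\end{itemize}
The closest earlier simplification known to us is due to
Vega-Amaya~\cite{VA}. As we recall it (we could not consult the text), his
argument avoids (c) by using lower semi-continuous envelopes and interchanging
minima with monotone limits, and it still starts from the solved discounted
problem.

Our proof of Theorem~\ref{thm:W} uses none of (a)--(d). The point is that the
discounted problems need not be solved. Conditioning on the first transition
gives one half of Bellman's equation for every Borel \emph{minorant} of the
value function. We apply this to one explicit increasing sequence of Lipschitz
minorants. The limit of this sequence is the required relative value function,
and the passage to the limit needs only the definition of weak continuity and
monotone convergence. The policy is then given by a formula. Value iteration
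and discount-optimal policies do not appear, and we do not even need to know
that the discounted value functions are measurable.

The individual devices are known. The joint lower limit of relative values, the
use of limit points of actions, and the verification argument are in
Sch\"al~\cite{Sch}. Monotone minorants are used in \cite{FKZ,FKP,VA}. Ours are
obtained by the classical Baire--Pasch--Hausdorff regularization, which is a
standard tool for lower $\Gamma$-limits \cite[Chapter~9]{DM}. Testing the
dynamic programming inequality on regular functions, so as to avoid
measurability questions, is the idea of the weak dynamic programming principle
of Bouchard and Touzi~\cite{BT}. The contribution here is to combine these
devices so that the discounted theory drops out.

Section~\ref{sec:prel} describes the model and proves the auxiliary facts.
Section~\ref{sec:main} proves the theorem and ends with two complements, on
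which that proof does not depend. The first is the setwise continuous case
\cite[Theorem~3.3]{FKP}, for which we do use (d). The second shows that the two
forms of the optimality inequality distinguished in \cite{FKP} are the same.

\section{Preliminaries}\label{sec:prel}

The state set $\X$ and the action set $\A$ are nonempty Borel subsets of Polish
spaces, and $\rho$ is the metric on $\X$. The cost
$c:\X\times\A\to\R\cup\{+\infty\}$ is Borel and bounded below, and $q(dz|x,a)$
is a Borel transition probability. A policy $\pi$ is a sequence of Borel
transition probabilities $\pi_t(da_t|x_0,a_0,\ldots,x_t)$, $t=0,1,\ldots$.
A \emph{deterministic} policy is a Borel map $\phi:\X\to\A$, applied to the
current state at each step. Let $\E_x^\pi$ be the expectation for the process
that the Ionescu Tulcea theorem associates with $\pi$ and $x_0=x$. For
$\alpha\in[0,1)$ put
\begin{gather*}
v_{N,1}^\pi(x):=\E_x^\pi\sum_{t=0}^{N-1}c(x_t,a_t),\qquad
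w^\pi(x):=\limsup_{N\to\infty}\frac{v_{N,1}^\pi(x)}{N},\\
v_\alpha^\pi(x):=\E_x^\pi\sum_{t=0}^{\infty}\alpha^tc(x_t,a_t),
\end{gather*}
and let $v_\alpha:=\inf_\pi v_\alpha^\pi$, $w:=\inf_\pi w^\pi$, and
$w^*:=\inf_xw(x)$. Average-cost optimality of $\pi$ means that $w^\pi=w$.

Throughout, $\alpha_n\uparrow1$ is a fixed nondecreasing sequence in $[0,1)$.
When $w^*<+\infty$, we use the notation of \cite{FKP}:
\begin{gather*}
m_\alpha:=\inf_{x\in\X}v_\alpha(x),\qquad u_\alpha:=v_\alpha-m_\alpha,\qquad
\wn:=\limsup_{n\to\infty}(1-\alpha_n)m_{\alpha_n},\\
\underline w:=\liminf_{\alpha\uparrow1}(1-\alpha)m_\alpha,\qquad
\overline w:=\limsup_{\alpha\uparrow1}(1-\alpha)m_\alpha.
\end{gather*}
Adding a constant to $c$ leaves $u_\alpha$ unchanged and shifts
$(1-\alpha)v_\alpha$ and all average costs by that constant. So we assume from
now on that $c\ge0$. We use the convention $0\cdot\infty=0$.

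The quantities just defined make sense by Abel summation. Indeed,
\[
(1-\alpha)v_\alpha^\pi(x)=\sum_{N=1}^\infty(1-\alpha)^2N\alpha^{N-1}\,
\frac{v_{N,1}^\pi(x)}{N},
\]
where the weights $(1-\alpha)^2N\alpha^{N-1}$ sum to $1$ and each tends to $0$
as $\alpha\uparrow1$. If $w^\pi(x)<+\infty$, the right-hand side is therefore
finite and has upper limit at most $w^\pi(x)$. Thus $w^*<+\infty$ implies that
$m_\alpha<+\infty$ and
\begin{equation}\label{eq:abel}
\wn\le\overline w\le\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)\le w(x),
\qquad x\in\X.
\end{equation}
In particular, $\wn\le\overline w\le w^*<+\infty$.

\begin{definition}[see \cite{FKP}]
A function $F:\X\times\A\to[0,+\infty]$ is \emph{$\K$-inf-compact} if the set
$\{(x,a)\in K\times\A:F(x,a)\le r\}$ is compact for all compact $K\subset\X$
and all $r\in\R$.
\end{definition}

Taking $K=\{x,y_1,y_2,\ldots\}$ and the levels $r+\varepsilon$, we see that such
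a function has the following property.
\begin{itemize}
\item[(K)] If $y_k\to x$ and $\limsup_kF(y_k,b_k)\le r<+\infty$, then $\{b_k\}$
has a limit point in $\A$, and $F(x,a)\le r$ for every limit point $a$.
\end{itemize}
In particular, $F$ is lower semi-continuous. Also, every lower semi-continuous
function $G\ge F$ is $\K$-inf-compact, since closed subsets of compact sets are
compact.

\medskip\noindent
\textbf{Assumption W*} (\cite{FKZ})\textbf{.} The cost $c$ is $\K$-inf-compact,
and $\int_\X g(z)q(dz|x,a)$ is continuous in $(x,a)$ for every bounded
continuous $g$.

\medskip\noindent
\textbf{Assumption S*} (\cite{HL,FK})\textbf{.} For each $x\in\X$, the sets
$\{a:c(x,a)\le r\}$, $r\in\R$, are compact, and $\int_\X g(z)q(dz|x,a)$ is
continuous in $a$ for every bounded Borel $g$.

\medskip
For a Borel function $g:\X\to[0,+\infty]$ write
\[
\eta_g(x,a):=c(x,a)+\int_\X g(z)\,q(dz|x,a).
\]
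A deterministic policy $\phi$ and a Borel function $u:\X\to[0,+\infty)$ satisfy
the \emph{average-cost optimality inequality} (ACOI) if
$\eta_u(x,\phi(x))\le\underline w+u(x)$ for all $x$. The \emph{weakened}
inequality (WACOI) has $\overline w$ in place of $\underline w$.

The next lemma is the easy half of Bellman's principle. It needs no continuity
assumptions and no measurability of $v_\alpha$.

\begin{lemma}\label{lem:step}
If $g$ is Borel and $0\le g\le v_\alpha$, then
$\inf_{a}\eta_{\alpha g}(x,a)\le v_\alpha(x)$ for all $x\in\X$.
\end{lemma}

\begin{proof}
Fix $\pi$ and $s\ge1$. Given the history up to $x_s$, the process continues from
$x_s$ under the policy
$\sigma_t(\cdot|h):=\pi_{s+t}(\cdot|x_0,a_0,\ldots,x_{s-1},a_{s-1},h)$, and
$v_\alpha^\sigma(x_s)\ge v_\alpha(x_s)\ge g(x_s)$. Hence
\begin{equation}\label{eq:tail}
\E_x^\pi\sum_{t=s}^\infty\alpha^{t-s}c(x_t,a_t)\ge\E_x^\pi g(x_s).
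\end{equation}
For $s=1$ this gives
$v_\alpha^\pi(x)\ge\E_x^\pi\eta_{\alpha g}(x,a_0)\ge\inf_a\eta_{\alpha g}(x,a)$.
Take the infimum over $\pi$.
\end{proof}

When $m_\alpha<+\infty$, the choice $g=m_\alpha+f$ gives
\begin{equation}\label{eq:step}
\inf_{a\in\A}\eta_{\alpha f}(x,a)\le(1-\alpha)m_\alpha+u_\alpha(x)
\quad\text{for all Borel $f$ with }0\le f\le u_\alpha.
\end{equation}

The second lemma is an easy special case of standard selection theorems. We
prove it by the classical device of choosing the least parameter.

\begin{lemma}\label{lem:select}
Let $F$ be $\K$-inf-compact and let $r:\X\to\R$ be Borel. If for each $x$ there
is an action $a$ with $F(x,a)\le r(x)$, then some deterministic policy $\phi$
satisfies $F(x,\phi(x))\le r(x)$ for all $x$.
\end{lemma}

\begin{proof}
Regard the separable metric space $\A$ as a topological subspace of the cube
$[0,1]^{\mathbb N}$, and let $p$ be a continuous map of the Cantor set
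$C\subset[0,1]$ onto the cube. By (K), the set
\[
D:=\{(x,s,t)\in\X\times\R\times C:\ p(t)\in\A,\ F(x,p(t))\le s\}
\]
is closed. Put $\tau(x,s):=\min\{t:(x,s,t)\in D\}$, where
$\min\emptyset:=+\infty$. For real $\theta$, the set $\{\tau\le\theta\}$ is the
projection of the closed set $D\cap\{t\le\theta\}$ along the compact factor $C$,
so it is closed. Thus $\tau$ is Borel, and $\phi(x):=p(\tau(x,r(x)))$ is the
required policy.
\end{proof}

\section{Main Results}\label{sec:main}

We begin with the usual verification argument \cite{Sch,FKZ,FKP}, which reduces
the main theorem to a single inequality.

\begin{theorem}[{\cite[Theorem~3.1]{FKP}}]\label{thm:verify}
Let $w^*<+\infty$. Suppose that a deterministic policy $\phi$ and a Borel
function $u:\X\to[0,+\infty)$ satisfy
\begin{equation}\label{eq:goal}
\eta_u(x,\phi(x))\le\wn+u(x),\qquad x\in\X.
\end{equation}
Then, for all $x\in\X$,
\begin{equation}\label{eq:values}
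\begin{split}
w(x)=w^\phi(x)&=\limsup_{n\to\infty}(1-\alpha_n)v_{\alpha_n}(x)\\
&=\limsup_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)=\overline w=\wn=w^*.
\end{split}
\end{equation}
In particular, $\phi$ is average-cost optimal, and $\phi$ and $u$ satisfy the
WACOI.
\end{theorem}

\begin{proof}
By \eqref{eq:goal} and induction,
$v_{N,1}^\phi(x)+\E_x^\phi u(x_N)\le N\wn+u(x)$. As $u\ge0$, we get
$w^\phi(x)\le\wn$. By \eqref{eq:abel} and the inequality
$m_\alpha\le v_\alpha(x)$, every quantity in \eqref{eq:values} is at least $\wn$
and at most $w^\phi(x)$.
\end{proof}

\noindent
\textbf{Assumption \Bn} (\cite{FKP})\textbf{.} We have $w^*<+\infty$, and
$\liminf_{n}u_{\alpha_n}(x)<+\infty$ for every $x\in\X$.

\begin{theorem}[{\cite[Theorem~3.2]{FKP}}]\label{thm:W}
Under Assumptions {\rm W*} and \Bn, the function
\begin{equation}\label{eq:u}
u(x):=\liminf_{n\to\infty,\,y\to x}u_{\alpha_n}(y)
=\sup_{k\ge1,\,R>0}\ \inf_{n\ge k,\ \rho(x,y)<R}u_{\alpha_n}(y)
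\end{equation}
is finite and lower semi-continuous, and it satisfies the WACOI with some
deterministic policy $\phi$. This policy is average-cost optimal, and
\eqref{eq:values} holds.
\end{theorem}

\begin{proof}
The choice $y=x$ in \eqref{eq:u} shows that
$0\le u(x)\le\liminf_nu_{\alpha_n}(x)<+\infty$.

\emph{Step 1: Lipschitz minorants.} For $k=1,2,\ldots$ define
\[
f_k(x):=\inf_{n\ge k,\ y\in\X}\bigl[u_{\alpha_n}(y)+k\rho(x,y)\bigr],
\qquad g_k:=\alpha_k\min\{f_k,k\}.
\]
Restricting the infimum to $\rho(x,y)<R$ gives $f_k(x)\le u(x)+kR$ for every
$R>0$, so $f_k\le u$. It is clear from the formula that $f_k$ is $k$-Lipschitz,
$0\le f_k\le f_{k+1}$, and $f_k\le u_{\alpha_n}$ for $n\ge k$.

Fix $x$, and choose $n_k\ge k$ and $y_k\in\X$ with
\begin{equation}\label{eq:near}
u_{\alpha_{n_k}}(y_k)+k\rho(x,y_k)\le f_k(x)+1/k\le u(x)+1/k.
\end{equation}
Then $y_k\to x$, and therefore
$u(x)\le\liminf_ku_{\alpha_{n_k}}(y_k)\le\lim_kf_k(x)$. Since $x$ is arbitrary,
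$f_k\uparrow u$. So the bounded continuous functions $g_k$ also increase to $u$,
and $u$ is lower semi-continuous.

By Assumption~W*, each $\eta_{g_k}$ is lower semi-continuous. By monotone
convergence, $\eta_{g_k}\uparrow\eta_u$, so $\eta_u$ is lower semi-continuous
too. These functions are at least $c$, hence they are all $\K$-inf-compact.

\emph{Step 2: the inequality.} Keep $x$, $n_k$, and $y_k$ as in
\eqref{eq:near}. Apply \eqref{eq:step} at the state $y_k$ with
$\alpha=\alpha_{n_k}$ and $f=f_k$. Since $g_k\le\alpha_{n_k}f_k$, we obtain from
\eqref{eq:near} an action $b_k$ such that
\[
\eta_{g_k}(y_k,b_k)\le(1-\alpha_{n_k})m_{\alpha_{n_k}}+u(x)+2/k.
\]
For each fixed $j$ we have $g_j\le g_k$ when $k\ge j$, and so
\[
\limsup_{k\to\infty}\eta_{g_j}(y_k,b_k)\le\wn+u(x).
\]
By (K), the sequence $\{b_k\}$ has a limit point $a$, and this same $a$ satisfies
$\eta_{g_j}(x,a)\le\wn+u(x)$ for every $j$. Letting $j\to\infty$ gives
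\[
\eta_u(x,a)\le\wn+u(x).
\]
Lemma~\ref{lem:select}, with $F=\eta_u$ and $r=\wn+u$, now provides a
deterministic policy satisfying \eqref{eq:goal}. Theorem~\ref{thm:verify} gives
the remaining assertions.
\end{proof}

This completes the proof of the main theorem. For completeness we add its
setwise counterpart. Here the topology of $\X$ supplies no measurable minorants,
so the measurability of $v_\alpha$ has to be checked. The argument is essentially
the standard one \cite{HL,FK}.

\begin{theorem}[{\cite[Theorem~3.3]{FKP}}]\label{thm:S}
Under Assumptions {\rm S*} and \Bn, the function $u:=\liminf_nu_{\alpha_n}$ is
Borel, and it satisfies the WACOI with some deterministic policy $\phi$. This
policy is average-cost optimal, and \eqref{eq:values} holds.
\end{theorem}

\begin{proof}
We use the following case of the Arsenin--Kunugui theorem
\cite[Theorem~18.18]{Ke}: if a Borel subset of $\X\times\A$ has compact
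$x$-sections, then its projection to $\X$ is Borel, and the set contains the
graph of a Borel map defined on that projection.

Let $g:\X\to[0,+\infty]$ be Borel. By Assumption~S* and truncation of $g$, the
function $\eta_g(x,\cdot)\ge c(x,\cdot)$ is lower semi-continuous and has
compact level sets. By the cited theorem, $Tg(x):=\min_a\eta_g(x,a)$ is Borel,
and a deterministic policy attains this minimum (use a fixed action where
$Tg=+\infty$). Moreover, for nonnegative Borel functions,
\begin{equation}\label{eq:mono}
g_k\uparrow g\quad\text{implies}\quad Tg_k\uparrow Tg.
\end{equation}
Indeed, if $r:=\lim_kTg_k(x)$ is finite, the nested nonempty compact sets
$\{a:\eta_{g_k}(x,a)\le r\}$ have a common point $a$, and $\eta_g(x,a)\le r$.

Put $V_0:=0$ and $V_{k+1}:=T(\alpha V_k)$. These Borel functions increase to a
limit $V$. Lemma~\ref{lem:step} and induction give $V\le v_\alpha$, and
\eqref{eq:mono} gives $V=T(\alpha V)$. Iterating this equation along a
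minimizing policy $\psi$ yields $v_\alpha^\psi\le V$. So $v_\alpha=V$ is Borel.

Now let $f_k:=\inf_{n\ge k}u_{\alpha_n}$, so that $\alpha_kf_k\uparrow u$. Given
$x$, choose $n_k\ge k$ with $u_{\alpha_{n_k}}(x)\le u(x)+1/k$. By
\eqref{eq:step},
\[
T(\alpha_kf_k)(x)\le(1-\alpha_{n_k})m_{\alpha_{n_k}}+u(x)+1/k.
\]
Hence $Tu\le\wn+u$ by \eqref{eq:mono}. A deterministic policy attaining $Tu$
satisfies \eqref{eq:goal}, and Theorem~\ref{thm:verify} applies.
\end{proof}

In \cite[Corollaries~3.4 and~3.12]{FKP}, the constant $\overline w$ is replaced
with $\underline w$ under the additional hypothesis
$(1-\alpha_n)m_{\alpha_n}\to\underline w$. This hypothesis is automatic, by the
following consequence of the classical resolvent identity. We have not seen it
stated in this context. It requires neither Assumption~W* nor Assumption~S*.

\begin{theorem}\label{thm:mono}
If $w^*<+\infty$, then $(1-\alpha)m_\alpha$ is nondecreasing in
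$\alpha\in[0,1)$. In particular, $\underline w=\overline w$, and the WACOI
coincides with the ACOI.
\end{theorem}

\begin{proof}
For $0\le\alpha<\beta<1$ and $t=0,1,\ldots$,
\[
\beta^t=\alpha^t+(\beta-\alpha)\sum_{s=1}^t\beta^{s-1}\alpha^{t-s}.
\]
Multiply by $c(x_t,a_t)\ge0$, sum over $t$, and take expectations. Using
\eqref{eq:tail} with the constant function $g=m_\alpha$, we get
\[
v_\beta^\pi(x)\ge m_\alpha+(\beta-\alpha)\sum_{s=1}^\infty\beta^{s-1}m_\alpha
=\frac{1-\alpha}{1-\beta}\,m_\alpha.
\]
Take the infimum over $\pi$ and $x$.
\end{proof}

\begin{corollary}
Under the assumptions of Theorem~\ref{thm:W} or of Theorem~\ref{thm:S}, the
policy $\phi$ and the function $u$ from that theorem satisfy the ACOI, and
$\lim_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)=w^*$ for every $x\in\X$.
\end{corollary}

\begin{proof}
The first claim follows from Theorem~\ref{thm:mono}. The second follows from
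\eqref{eq:values} and
$\liminf_{\alpha\uparrow1}(1-\alpha)v_\alpha(x)\ge\underline w=\overline w$.
\end{proof}

\end{document}
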